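# An exact firing-rate equation with finite memory for the shot-noise mean field of inhibitory QIF networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse inhibitory networks of quadratic integrate-and-fire (QIF) neurons have a mean-field description that retains the synaptic shot noise. For a constant suprathreshold drive and instantaneous pulses, we prove that this description is equivalent to one explicit delay equation for the firing rate. The delay is the period $T$ of an isolated neuron, whatever the in-degree and pulse size, and no shorter record of the rate determines the future. The real parts of the eigenvalues of the asynchronous state tend to minus the input rate, which explains a saturation seen numerically. The memory kernel of that state also yields the spectral density of a Schrödinger operator. Consequently, its interspike-interval distribution below $2T$ determines the drive, the in-degree and the entire law of the pulse amplitudes. The amplitudes may be fixed, or drawn independently from any law with finite second and logarithmic moments.

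***Introduction.*** When the hidden variables of a many-body system are eliminated, the observed variable obeys an equation with memory [1]. As a rule this memory fades but never ends.

Neural populations are a familiar example. The renewal equation for the firing rate reaches as far back as the longest interspike interval (ISI) [2], and with noisy inhibition the intervals are unbounded. Exact equations without memory exist for globally coupled QIF neurons [3], but they rest on a Lorentzian voltage distribution, which shot noise does not preserve.

Stationary states and linear responses of neurons driven by discrete inputs were obtained in [4,5]. Goldobin, di Volo and Torcini then introduced a *complete mean field* (CMF) for sparse inhibitory QIF networks [6,7]. It captures global oscillations that the diffusion approximation (DA) misses. The CMF is an infinite chain of Fourier modes, and the reductions proposed so far are approximate [8].

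One numerical observation in [6] is suggestive. The eigenvalues of the asynchronous state seem to level off at a finite damping rate, unlike those of the DA. A vertical ladder of eigenvalues is typical of neutral delay equations. Is the CMF such an equation, and if so, how long is its memory and what does it record?

In this Letter we show that the CMF is a scalar delay equation whose memory is exactly one free period (Theorem 1). We then compute the ladder (Theorem 2). Finally, we prove that the stationary memory kernel, which can be read off from the short ISIs, determines all the parameters of the model (Theorem 3). All statements concern the mean-field equation; we do not derive it from a finite network.

Several tools are borrowed. Volterra transformations that turn hyperbolic equations into delay equations are standard in control theory [9–11]. The stationary rate of our neuron is the integrated density of states of the Frisch–Lloyd model, and its reduction to a second-order differential equation is classical [12–14]. Inverse spectral theory has been applied to exit times of diffusions [15], and the two parameters of a Gaussian input are known to be fixed by the rate and the coefficient of variation [16]. To our knowledge, the three theorems below are new.

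***The network and its mean field.*** In the CMF a typical neuron obeys

$$\dot V=V^2+I-\sum_j g_j\,\delta(t-t_j),\qquad I>0. \tag{1}$$

It fires at $V=+\infty$ and restarts from $-\infty$. The times $t_j$ are Poissonian with rate $r(t)=K\nu(t)$, where $K>0$ is the in-degree and $\nu$ the population rate. Without input the period is $T=\pi/\sqrt I$. We choose units in which $I=1$ and $T=\pi$.

The amplitudes $\alpha_j=g_j/\sqrt I$ are independent, with a law $\sigma$ on $(0,\infty)$ such that

$$\int(\alpha^2+|\log\alpha|)\,\sigma(d\alpha)<\infty .$$

A single amplitude gives the model of [6]. Log-normal amplitudes, as measured in cortex [17], are also allowed.

Set $V=-\cot a$, so that the phase $a\in[0,\pi]$ grows at unit speed between pulses. A pulse sends $a$ to $h_\alpha(a)\le a$, where $\cot h_\alpha(a)=\cot a+\alpha$. The map $h_\alpha$ is an increasing diffeomorphism with inverse $h_{-\alpha}$. Its derivative is at most $2+\alpha^2$ and equals 1 at both ends. Pulses act on densities through

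$$Bw(a)=\int h_{-\alpha}'(a)\,w\big(h_{-\alpha}(a)\big)\,\sigma(d\alpha).$$

This operator preserves mass and is bounded on $C[0,\pi]$, with norm $\|B\|$. Crucially, $Bw(a)$ *depends only on the values of $w$ on $[a,\pi]$*. The CMF is

$$\partial_tw+\partial_aw=r(t)\,(Bw-w), \tag{2}$$

$$w(0,t)=w(\pi,t)=\nu(t),\qquad r=K\nu . \tag{3}$$

Solutions are continuous and satisfy (2) along characteristics. Unless stated otherwise, they are probability densities. Equation (2) alone gives the mass balance

$$\frac{d}{dt}\int_0^\pi w\,da=w(0,t)-w(\pi,t). \tag{4}$$

Every continuous probability density with $w(0)=w(\pi)$ generates a unique solution for all $t\ge0$. Indeed, the CMF is a locally Lipschitz perturbation of a rotation, and it preserves mass and positivity. Since pulses lower the phase, $\frac{d}{ds}\int_{s-t}^\pi w(a,s)\,da\le-\nu(s)$. Hence $\nu$ has integral at most 1 over any interval of length $\pi$, and Gronwall's inequality excludes blow-up.

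***A closed equation for the firing rate.*** Consider an auxiliary QIF neuron that leaves $-\infty$ at time $t$. It receives *excitatory* pulses, with independent amplitudes of law $\sigma$, at times $u_1<\dots<u_n$ in $(t,s)$. Let $p_n(t,u_1,\dots,u_n,s)$ be the probability that it has not fired by time $s$. For $s-t<\pi$ we have, for example,

$$p_0=1,\qquad p_1=\sigma\{\alpha<\cot(u_1-t)+\cot(s-u_1)\}.$$

Define

$$G_r(t,s)=e^{\int_t^s r}\sum_{n\ge0}(-1)^n\!\!\int\limits_{t<u_1<\dots<u_n<s}\!\! p_n\prod_{j=1}^n r(u_j)\,du_j . \tag{5}$$

The series converges absolutely because $0\le p_n\le1$. It is the survival probability of the auxiliary neuron under Poisson input, continued to the negative rate $-r$.

**Theorem 1.**

*(a) The rate of every solution of the CMF satisfies, at all times,*

$$\boxed{\ \int_t^{t+\pi}\nu(s)\,G_{K\nu}(t,s)\,ds=1\ } \tag{6}$$

*Given $K$ and $\sigma$, the rate on $[t,t+\pi]$ determines $w(\cdot,t)$, and hence the whole future.*

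*(b) Conversely, every continuous real solution of (6), on $[0,\infty)$ or on $\mathbb R$, is the rate of exactly one signed solution of (2)–(3) of unit mass. If $\nu$ is defined on $\mathbb R$, bounded and nonnegative, then $w\ge0$. In particular, periodic states of the CMF correspond one-to-one to nonnegative periodic solutions of (6).*

*(c) Let $w$ be a solution with $w(\cdot,0)>0$, and let $0<\theta<\pi$. Then another solution has the same rate on $[0,\theta]$ and a different rate somewhere in $(\theta,\pi]$.*

A neuron may stay silent for many periods, yet one period of the population rate reveals the whole voltage distribution. A rate that is constant for one period certifies asynchrony. A rate that is constant for any shorter time does not.

The proof integrates (2) backward from the threshold.

**Lemma.** *Let $r$ and $\nu$ be any continuous functions on $[t,t+\pi]$, possibly complex. On the triangle $\{(a,u):t\le u\le t+a,\ a\le\pi\}$, Eq. (2) has a unique solution with $w(\pi,u)=\nu(u)$. It satisfies*

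$$\int_0^\pi w(a,t)\,da=\int_t^{t+\pi}\nu(s)\,G_r(t,s)\,ds .$$

*Proof.* Put $y(a,u)=w(a,u)\,e^{\int_t^u r}$. The characteristic through $(a,u)$ reaches the threshold at time $s=u+\pi-a$. Integrating along it gives $y=y_0-\mathcal Vy$, where

$$y_0(a,u)=\nu(s)\,e^{\int_t^s r},\qquad \mathcal Vy(a,u)=\int_u^s r(v)\,(By)(a+v-u,v)\,dv .$$

Since $B$ involves only higher phases, $\mathcal V$ acts on continuous functions on the triangle. The times in $\mathcal V^n$ are ordered, so $\|\mathcal V^n\|\le(\|B\|\int|r|)^n/n!$. The unique solution is therefore $y=\sum_n(-\mathcal V)^ny_0$.

Let $\phi$ be bounded and vanish at arguments below $u-t$. A change of variables gives

$$\int\phi(a)\,\mathcal Vy(a,u)\,da=\int_{v>u} dv\,r(v)\int\sigma(d\alpha)\int\phi\big(h_\alpha(b)-v+u\big)\,y(b,v)\,db .$$

Apply this $n$ times, starting from $u=t$ and $\phi=\mathbf 1_{(0,\pi]}$. The mass of $\mathcal V^ny_0$ at time $t$ is then

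$$\int_t^{t+\pi}ds\,\nu(s)\,e^{\int_t^s r}\!\!\int\limits_{t<u_1<\dots<u_n<s}\!\!\tilde p_n\prod_j r(u_j)\,du_j .$$

Here $\tilde p_n$ is the probability that the following path stays positive. It leaves phase $\pi$ at time $s$ and runs backward to time $t$, decreasing at unit speed. At each $u_j$ it jumps from $b$ to $h_{\alpha_j}(b)$.

The cotangent of this path is $\Psi'/\Psi$, where

$$\Psi''+\Psi+\sum_j\alpha_j\,\delta(u-u_j)\,\Psi=0,\qquad \Psi(s)=0 .$$

The path stays positive exactly when $\Psi$ has no zero in $[t,s)$. By Sturm's separation theorem, this holds exactly when the solution vanishing at $t$ has no zero in $(t,s]$. For that solution, $-\Psi'/\Psi$ is the voltage of the auxiliary neuron. Hence $\tilde p_n=p_n$. ∎

*Proof of Theorem 1.* Part (a) is the Lemma with $r=K\nu$ and unit mass.

For (b), the solutions given by the Lemma agree on overlapping triangles, so they define a solution $w$ of (2) at all times. Its mass is 1 by (6), and then (4) gives $w(0,t)=\nu(t)$. Uniqueness follows from the Lemma.

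Now let $\nu\ge0$ be bounded on $\mathbb R$. The series for $y$ shows that $w$ is bounded. Let $Q$ be the positive evolution operator from $t$ to $t+\pi$ in which neurons are removed when they fire. The inflow at $a=0$ is nonnegative, so $w(\cdot,t+\pi)\ge Qw(\cdot,t)$. A neuron that receives no pulse fires within time $\pi$, so the negative part $w^-$ satisfies

$$\|w^-(\cdot,t+\pi)\|_1\le\big(1-e^{-\pi K\sup\nu}\big)\,\|w^-(\cdot,t)\|_1 .$$

Iterating from the distant past gives $w^-=0$.

For (c), take a small continuous $\eta\not\equiv0$ with zero mean and support in $(0,\pi-\theta)$. Evolve it by the linear equation (2) on the circle, using the input rate $r$ of the solution $w$. The upper end of its support advances at most at unit speed, so $\eta(\pi,t)=0$ for $t\le\theta$. Thus $w+\eta$ solves the CMF on $[0,\theta]$ with the same rate as $w$. By (a), the two rates cannot agree on all of $[0,\pi]$. ∎

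***The asynchronous regime.*** For a constant input rate $R$, the kernel depends only on the time difference. Put

$$M(\lambda)=\int_0^\pi e^{\lambda s}\,G_R(0,s)\,ds,\qquad \mu=\lambda+R .$$

Let $W_\lambda$ solve

$$W'=-\mu W+R\,BW,\qquad W(\pi)=1. \tag{7}$$

This is a Volterra problem, uniquely solvable on every interval $[a,\pi]$. The Lemma applied to $e^{\lambda t}W_\lambda$, together with (4), gives

$$\int_0^\pi W_\lambda\,da=M(\lambda),\qquad W_\lambda(0)=1+\lambda M(\lambda). \tag{8}$$

Let $\tau$ be the time to the next spike. For $\lambda\ge0$, condition on the first pulse. The function $\phi(a)=\mathbb E_ae^{-\lambda\tau}$ is then seen to be $C^1$, with $\phi(\pi)=1$ and

$$\phi'=\mu\phi-R\int\phi\circ h_\alpha\,\sigma(d\alpha).$$

It follows that $\int_0^\pi(W_\lambda\phi)'\,da=0$. Starting from $a=0$, the ISI law therefore satisfies

$$\mathbb E\,e^{-\lambda\tau}=\frac1{1+\lambda M(\lambda)} . \tag{9}$$

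In particular, $M(0)$ is the mean ISI, and for constant rates (6) becomes $R\,M(0)=K$. The mean ISI is continuous in $R$ and at least $\pi$. It is also nondecreasing in $R$, because extra pulses only delay the spike. There is thus exactly one asynchronous state, $w_*=\nu_*W_0$, with $R=K\nu_*$.

We consider its eigenvalues for continuous perturbations of zero mass, without Fourier truncation. Let $d_\alpha=2\arctan(\alpha/2)$, the largest phase lag that a pulse can cause.

**Theorem 2.** *With finitely many exceptions, the eigenvalues are the terms of a sequence*

$$\lambda_n=2in-R+o(1),\qquad n\to+\infty,$$

*and their complex conjugates. If $\sigma$ has finite support, as in [6], then*

$$\lambda_n=2in-R+\frac{R}{\sqrt{2\pi n}}\int\frac{e^{-i\pi/4}+e^{i\pi/4-2ind_\alpha}}{\sqrt\alpha}\,\sigma(d\alpha)+O\!\left(\frac{\log n}{n}\right). \tag{10}$$

*Among models with finitely supported $\sigma$, the eigenvalues in physical units determine $I$, $K$ and $\sigma$.*

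The proof is in Supplement A. In physical units the ladder has spacing $2\pi/T$, and its real parts approach $-K\nu_*$. This identifies the plateau observed in [6]: fine structure in the phase distribution decays at the rate at which pulses arrive. The two terms of the correction come from pulses that arrive at the spike, which have no effect, and from pulses that cause the largest lag.

***Reading the synapses from the spikes.*** Equation (9) shows that the reciprocal of the ISI transform is an entire function. Its values on the whole real axis have a spectral meaning. Define

$$L(k)=R\int e^{-\alpha k}\,\sigma(d\alpha),$$

$$H=-\frac{d^2}{dx^2}+\frac{3}{4x^2}-\frac{x^2}{4}+R-L\!\left(\frac{x^2}{4}\right)\quad\text{on }L^2(0,\infty).$$

Both endpoints are in the limit-point case, so $H$ has a unique self-adjoint realization. We normalize its regular solutions to behave as $\sqrt{2/x}\,(x^2/4)$ at $x=0$.

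**Theorem 3.**

*(a) The function $M$ is positive on $\mathbb R$, and the spectral measure of $H$ is $dE/M(-E)$.*

*(b) Consider two models in their asynchronous states, in physical units, and let $T$ be the free period of the first. Suppose that $\mathbb P(\tau\le x)$ is the same in both for every $x<2T$. Then they have the same drive $I$, the same in-degree $K$ and the same amplitude law.*

The proof is in Supplement B. No parametric form is assumed for $\sigma$, and its moments need not exist beyond the second.

This gives a sharp contrast with the expansion in pulse size, whose second order is the DA. That expansion involves $\sigma$ only through its moments. A log-normal law shares all its moments with other admissible laws [18]. Two such models have the same expansion *to every order*, yet by Theorem 3 their ISI distributions already differ below $2T$.

***Conclusions.*** The shot-noise mean field of inhibitory QIF neurons is a scalar delay equation with memory exactly $T$. Two properties are responsible: inhibition moves the phase in one direction only, and the free neuron crosses the entire voltage axis in finite time. The same structure gives the high-frequency spectrum and makes the synaptic parameters identifiable.

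The series (5) alternates, so it may be poorly conditioned when $K\nu T$ is large. Theorem 3 is a uniqueness result and gives no error bound for finite data. We do not know whether the eigenvalues alone determine a continuous amplitude law. Our argument also does not cover a drive that itself contains Gaussian noise or excitatory pulses.

## Supplemental Material

### A. Proof of Theorem 2

*Characteristic equation.* Since $K(B-1)w_*=W_0'$, the linearized operator on the circle is

$$\mathcal A\eta=-\eta'+R(B-1)\eta+\eta(\pi)\,W_0' .$$

It is a bounded perturbation of the generator of rotations. Its eigenvalues therefore lie in a strip $|\operatorname{Re}\mu|\le S$, and all estimates below are uniform in that strip.

An eigenfunction with $\eta(\pi)=0$ vanishes, by uniqueness for (7). Every eigenfunction is thus a multiple of the solution $Y$ of

$$Y'=-\mu Y+R\,BY+W_0',\qquad Y(\pi)=1 .$$

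The function $D(\lambda)=\int_0^\pi Y\,da$ is entire. By the Lemma, it is the characteristic function of (6) linearized at $\nu_*$. Integrating the equation for $Y$ gives $Y(0)=1+\lambda D(\lambda)$. Hence $Y$ is periodic with zero mass exactly when $D(\lambda)=0$.

Write $Y=W_\lambda+Z$. Then

$$Z(a)=-\int_a^\pi e^{\mu(b-a)}\,(R\,BZ+W_0')(b)\,db .$$

Gronwall's inequality bounds $\|Z\|_\infty$ by a constant times $\sup_a\big|\int_a^\pi e^{\mu(b-a)}W_0'(b)\,db\big|$. This tends to zero as $|\mu|\to\infty$, by the Riemann–Lebesgue lemma. If $\sigma$ has finite support, then $W_0'\in C^1$ and the bound is $O(1/|\mu|)$.

Next put $W_\lambda=e^{\mu(\pi-a)}y(a)$ and $\Delta_\alpha(b)=b-h_\alpha(b)$. Equation (7) becomes

$$y(a)=1-R\int\sigma(d\alpha)\int_{h_{-\alpha}(a)}^\pi e^{-\mu\Delta_\alpha(b)}\,y(b)\,db . \tag{A1}$$

Gronwall's inequality bounds $y$ uniformly in $\mu$, and differentiating (A1) then bounds $y'$. Moreover,

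$$\lambda D(\lambda)=e^{\pi\mu}y(0)-1+Z(0). \tag{A2}$$

*Oscillatory integrals.* The critical points of $\Delta_\alpha$ are $0$, $\pi$ and the point where $\cot b=-\alpha/2$. At the first two, $\Delta_\alpha=0$ and $\Delta_\alpha''=2\alpha$. At the third, $\Delta_\alpha=d_\alpha$ and $\Delta_\alpha''=-2\alpha$.

Let $\varepsilon=|\mu|^{-1/2}$ be small. For any interval $J\subset[0,\pi]$ and any $\zeta\in C^1$,

$$\Big|\int_Je^{-\mu\Delta_\alpha}\zeta\,db\Big|\le C_\alpha\Big(\varepsilon\|\zeta\|_\infty+\varepsilon^2\log\frac1\varepsilon\,\|\zeta'\|_\infty\Big). \tag{A3}$$

To see this, bound the integral trivially within distance $\varepsilon$ of the critical points. Elsewhere integrate by parts, using that $|\Delta_\alpha'|$ is at least a constant times the distance to those points.

Apply (A3) to (A1) with $\zeta=y$. Dominated convergence in $\alpha$ gives $\|y-1\|_\infty\to0$. By (A2),

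$$\lambda D(\lambda)=e^{\pi\mu}-1+o(1).$$

Rouché's theorem gives exactly one zero $\mu_n=2in+o(1)$ for each large $|n|$, and no others far from the real axis. The remaining compact part of the strip contains finitely many zeros. Since $\mathcal A$ is real, its eigenvalues come in conjugate pairs.

*Finite support.* Now $\|y-1\|_\infty=O(\varepsilon)$, so $\mu_n-2in=O(n^{-1/2})$. Apply (A3) again, first with $\zeta=y-1$ and then with $\zeta=e^{-(\mu_n-2in)\Delta_\alpha}-1$. At $\mu=\mu_n$ this gives

$$y(0)=1-R\int\sigma(d\alpha)\int_0^\pi e^{-2in\Delta_\alpha}\,db+O\!\left(\frac{\log n}n\right).$$

By stationary phase, the inner integral equals

$$\sqrt{\frac{\pi}{2n\alpha}}\,\big(e^{-i\pi/4}+e^{i\pi/4-2ind_\alpha}\big)+O(1/n).$$

By (A2), $\pi(\mu_n-2in)=-\log y(0)+O(1/n)$. This proves (10).

*Recovery of the parameters.* The asymptotic spacing gives $I$, and the limit of the real parts gives $R$. As $\alpha$ ranges over $(0,\infty)$, the numbers $e^{2id_\alpha}$ are distinct and different from 1. Hence (10) yields, for every $\alpha>0$,

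$$\lim_{N\to\infty}\frac1N\sum_{n\le N}\sqrt n\,(\lambda_n+R-2in)\,e^{2ind_\alpha}=\frac{R\,e^{i\pi/4}}{\sqrt{2\pi\alpha}}\;\sigma(\{\alpha\}).$$

This determines $\sigma$. Finally, $K=R\,M(0)$. ∎

### B. Proof of Theorem 3

The substitution $k=x^2/4$, $y(x)=\sqrt{2/x}\;u(k)$ turns $Hy=-\lambda y$ into

$$k\,u''+\big(k-\mu+L(k)\big)\,u=0 . \tag{B1}$$

It maps $L^2(dx)$ unitarily onto $L^2(dk/k)$ and preserves Wronskians. The regular solution $f_\lambda\sim k$ satisfies

$$f_\lambda(k)=k+\int_0^k(k-z)\Big(\frac{\mu-L(z)}z-1\Big)f_\lambda(z)\,dz .$$

On bounded intervals, the $n$th term of the iteration is at most $C^n(1+|\lambda|)^nk^{n+1}/(n!\,(n+1)!)$. Thus $f_\lambda(k)$ and $f_\lambda'(k)$ are real entire functions of $\lambda$ of order at most $1/2$.

*Step 1: an outgoing solution.* Let $\Omega=\{\operatorname{Re}k\ge0,\ \operatorname{Im}k\ge0\}$. The function $L$ is continuous on $\Omega$ and holomorphic inside, with $|L(k)|\le L(\operatorname{Re}k)$. The logarithmic moment of $\sigma$ gives $\int_1^\infty L(s)\,ds/s<\infty$. Along horizontal rays in $\Omega$, therefore,

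$$\int_k^{k+\infty}\Big|\frac{L(z)}z\Big|\,|dz|\le\int_0^\infty\frac{L(s)\,ds}{\max(s,|k|)}\longrightarrow0\qquad(|k|\to\infty). \tag{B2}$$

With $L$ omitted, (B1) is the Coulomb equation. It has Whittaker solutions

$$C_\pm(k)=e^{\pm ik}\,k^{\mp i\mu/2}\,\big(1+O(1/k)\big)\quad\text{in }\Omega,$$

entire in $\mu$, whose expansions can be differentiated and are locally uniform in $\mu$ [19]. For $\operatorname{Im}\lambda\le0$ and large $|k|$, consider

$$u(k)=C_+(k)+\int_k^{k+\infty}\frac{C_+(k)C_-(z)-C_-(k)C_+(z)}{2i}\,\frac{L(z)}z\,u(z)\,dz .$$

On the ray, both $C_+C_-$ and $C_+(z)/C_+(k)$ are bounded. The equation for $u/C_+$ therefore has a kernel bounded by a constant times $|L(z)/z|$, and by (B2) its iteration converges.

We obtain a solution $u_\lambda$ of (B1) with $u_\lambda/C_+\to1$ and $u_\lambda'/C_+\to i$ at infinity in $\Omega$. The differential equation extends it to $\Omega\setminus\{0\}$. It is holomorphic in the interior, continuous up to the boundary, and continuous in $\lambda$.

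Near the origin, $u''=O(1/|k|)\,u$. Integrating twice along a ray toward $0$ gives a Volterra equation with bounded kernel. Thus $u_\lambda$ is bounded there, and $u_\lambda'=O(\log(1/|k|))$. So $u_\lambda$ extends continuously to $0$, and

$$F(\lambda):=u_\lambda(0)=u_\lambda f_\lambda'-u_\lambda'f_\lambda .$$

For real $\lambda$ and $k>0$, the asymptotics give $u_\lambda\bar u_\lambda'-u_\lambda'\bar u_\lambda=-2i$. In particular, $u_\lambda$ is not a multiple of the real function $f_\lambda$, so $F(\lambda)\ne0$. Comparing values at $0$ and Wronskians with $u_\lambda$, we find

$$f_\lambda=\operatorname{Im}\big(\overline{F(\lambda)}\,u_\lambda\big). \tag{B3}$$

*Step 2: the spectral measure.* For $\operatorname{Im}\lambda<0$, the solution $u_\lambda$ lies in $L^2(dk/k)$ near infinity. The resolvent of $H$ at $E=-\lambda$ therefore has kernel

$$f_\lambda\big(\min(k,k')\big)\,u_\lambda\big(\max(k,k')\big)\big/F(\lambda).$$

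This kernel extends continuously to real $\lambda$. By (B3), its imaginary part there is $f_\lambda(k)f_\lambda(k')/|F(\lambda)|^2$. Stone's formula shows that the spectral measure is

$$\frac{dE}{\pi\,|F(-E)|^2}. \tag{B4}$$

*Step 3: the identity $M=\pi|F|^2$.* Fix a real $\lambda$ and put $U=\pi\overline{F(\lambda)}\,u_\lambda$. Then

- $U(0)=\pi|F(\lambda)|^2$ is real;
- $\operatorname{Im}U=\pi f_\lambda$ on the positive axis;
- $|U(k)|\le Ce^{-\operatorname{Im}k}$ on $\Omega$.

For $\xi\ge0$, define $\chi(\xi)=U(i\xi)$ and $\chi(-\xi)=\overline{\chi(\xi)}$. This function is continuous and decays like $e^{-|\xi|}$. Its inverse Fourier transform

$$P(V)=\frac1{2\pi}\int_{\mathbb R}e^{-i\xi V}\chi(\xi)\,d\xi$$

is holomorphic and bounded for $|\operatorname{Im}V|\le1/2$. For $V>0$, rotating the contour through $\Omega$ gives

$$P(V)=\frac1\pi\operatorname{Im}\int_0^\infty e^{-kV}U(k)\,dk=\int_0^\infty e^{-kV}f_\lambda(k)\,dk .$$

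Two integrations by parts give

$$(1+V^2)P=1+\int_0^\infty e^{-kV}(f_\lambda''+f_\lambda)\,dk ,$$

which tends to 1 as $V\to+\infty$. Differentiating and using (B1), we obtain

$$\big[(1+V^2)P\big]'=-\mu P+R\int P(V+\alpha)\,\sigma(d\alpha).$$

Both sides are real analytic, so this equation holds for all real $V$.

In the variable $a$, it says that $(1+V^2)P$ solves (7) on $(0,\pi]$. By uniqueness, $(1+V^2)P=W_\lambda$. Hence $P$ is integrable, and (8) and Fourier inversion give

$$M(\lambda)=\int_{\mathbb R}P\,dV=\chi(0)=\pi|F(\lambda)|^2 .$$

Together with (B4), this proves part (a). The case $\lambda=0$ of this identity belongs to the classical theory of the density of states [12,13].

*Step 4: short intervals determine $M$.* Every ISI is at least $T$, and equals $T$ with probability $e^{-RT}>0$. The two models in part (b) therefore have the same $T$ and the same $I$. We return to the units $T=\pi$.

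Let $m_j$ be the law of $\tau-\pi$ in model $j$. The function $e^{-\pi\lambda}\big(1+\lambda M_j(\lambda)\big)$ is the Laplace transform of a distribution $q_j$ supported in $[0,\pi]$. Equation (9) says that $m_j*q_j=\delta_0$, so

$$q_1-q_2=q_1*q_2*(m_2-m_1).$$

By hypothesis, the right side is supported in $[\pi,\infty)$. The left side is supported in $[0,\pi]$. Both are therefore supported at the single point $\pi$.

It follows that $\lambda(M_1-M_2)$ is a polynomial, and hence so is the entire function $M_1-M_2$. By the Riemann–Lebesgue lemma, it tends to zero along the imaginary axis. Thus $M_1=M_2$.

*Step 5: $M$ determines the model.* We use the following Borg–Marchenko theorem of Eckhardt ([20], Corollary 4.3 and Theorem 5.1).

> Consider two self-adjoint operators $-d^2/dx^2+l(l+1)/x^2+v_j(x)$ on $(0,\infty)$. Assume that $l\ge1/2$, that each $v_j$ is real and locally integrable, and that $x\,v_j(x)$ is integrable near $0$. Take their spectral measures with respect to real entire solutions of order at most $1/2$ that are square integrable near $0$. If these measures coincide, then $v_1=v_2$ almost everywhere.

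Our operators have $l=1/2$, and they have equal spectral measures by part (a) and Step 4. Hence $R_1-L_1=R_2-L_2$ on $(0,\infty)$. Letting $k\to\infty$ gives $R_1=R_2$. Uniqueness of the Laplace transform then gives $\sigma_1=\sigma_2$. Finally, $K=R\,M(0)$ is the same in both models. ∎
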